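# On the Price of Overloading a CDMA Downlink with Trivial Receivers

Claude

*Autonomous unpublished manuscript*

## Abstract

A CDMA downlink is considered in which hard decisions, taken directly on the receive filter outputs, must reproduce the transmitted bits under noise bounded by a fixed $\kappa\in[0,1)$. Its capacity, defined as the growth rate of the number of such input words, has been studied for random spreading. Here it is optimized over all signatures and receive filters of at most unit energy, and over all decision thresholds. For loads $1<\beta\le2$, the optimized capacity is proved to fall short of one bit per user by $2^{-(1-h_2(\kappa/2))m}$, up to a factor polynomial in $m=\beta/(\beta-1)$, where $h_2$ is the binary entropy. Thus no linear design keeps full rate beyond unit load, and orthogonal groups of simplex signatures with matched filters attain the best exponent. It follows that $N$ chips can serve $(1-h_2(\kappa/2)+o(1))N/\log_2N$ uncoded users in excess of $N$, and no more.

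## 1 Introduction

The cheapest receiver for a code-division multiple-access (CDMA) downlink is a linear filter followed by a slicer. Shental, Kanter and Weiss [1, 2] proposed to make this receiver error-free by transmitting only those binary words that it detects correctly. For random spreading they evaluated the number of such words by a saddle-point calculation, assuming self-averaging. Without noise, they found a capacity of practically one bit per user up to a load of about $0.1$ users per chip. Unequal powers were later treated in [3], again for random spreading.

It is natural to ask how far this full-rate region extends when the system is designed. Orthogonal signatures extend it to load $1$. Cover's count of the regions of a hyperplane arrangement [4] shows that it ends by load $2$, but gives no rate loss at smaller loads. Bounds on the interference power, such as Welch's [5], do not settle the matter. They concern typical words, whereas a code of full rate may consist entirely of atypical ones. To our knowledge, no capacity bound below one bit was known for arbitrary designs at loads between $1$ and $2$.

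In this paper the gap is closed. For a fixed noise bound $0\le\kappa<1$ and every load $1<\beta\le2$, we prove that the smallest loss of a linear design is

$$
2^{-(1-h_2(\kappa/2))m}\,m^{O(1)}\quad\text{bit per user},\qquad m=\frac{\beta}{\beta-1}.
$$

In the noiseless case the converse is a statement about arbitrary real matrices. If $m\ge2$ and a $K\times K$ matrix $A$ has rank at most $(1-1/m)K$, then $\operatorname{Sign}(Ax)=x$ holds for at most a fraction $\exp(-Km^{-c}2^{-m})$ of the sign vectors, with $c$ an absolute constant. The difficulty is that the errors of different users may be arbitrarily dependent. We handle it by counting chambers through their nearest points to a Gaussian vector, an idea from the theory of hyperplane arrangements [6, 7].

Section 2 defines the channel, and Section 3 derives the two capacity bounds. Section 4 discusses their consequences, and Section 5 concludes.

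The notation is as follows. Logarithms are natural unless a base is shown. The Euclidean norm is $\|\cdot\|$, and $e_i$ is a coordinate vector. A vector indexed by some of the users is extended by zeros. The uniform measure on a binary cube is $U$, and $\nu_v$ is the product measure with mean $v$, whose density with respect to $U$ is $\prod_i(1+v_ix_i)$. Finally,

$$
\phi(u)\triangleq\tfrac{1+u}{2}\log(1+u)+\tfrac{1-u}{2}\log(1-u)=\sum_{i\ge1}\frac{u^{2i}}{2i(2i-1)},\qquad \Phi(v)\triangleq\sum_i\phi(v_i).
$$

The ratio $\phi(u)/u^2$ increases strictly from $1/2$ to $\log2$ on $[0,1]$.

## 2 Channel Model

A word $x\in\{\pm1\}^K$ is sent to $K$ users over $N$ chips. The signatures and receive filters are the columns of real $N\times K$ matrices $S$ and $F$, and every column has norm at most $1$. User $k$ observes

$$
y_k=(F^{\mathsf T}Sx)_k+n_k,\qquad |n_k|\le\kappa,
$$

and compares it with a threshold $b_k$. The words detected correctly under every admissible noise form the code

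$$
\mathcal C\triangleq\big\{x:\ x_k\big((Bx)_k-b_k\big)>0\ \text{ for all }k\big\},\qquad B\triangleq F^{\mathsf T}S-\kappa\,\mathrm{Id}. \tag{1}
$$

The model of [2] has $F=S$, $b=0$ and random chips $\pm1/\sqrt N$. When $\kappa=0$, the norm constraints can always be met by scaling. Then (1) covers every matrix of rank at most $N$, including every power allocation and linear precoder.

We keep the counting definition of capacity used in [1, 2] and optimize the design:

$$
C^*(\beta,\kappa)\triangleq\sup\Big\{\frac{\log_2|\mathcal C|}{K}:\ K\ge\beta N,\ \text{any }S,F,b\Big\}.
$$

Placing copies of a system on disjoint chips preserves its load and rate. The supremum is therefore approached by arbitrarily large systems, and a rate bound for large $K$ holds for all $K$.

Throughout, $0\le\kappa<1$ is fixed, $1<\beta\le2$, and

$$
m\triangleq\frac{\beta}{\beta-1},\qquad I\triangleq\phi(1-\kappa)=\big(1-h_2(\kappa/2)\big)\log2,\qquad \lambda\triangleq\frac{I}{(1-\kappa)^2}>\frac12 .
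$$

Note that $\dim\ker S\ge K-N\ge K/m$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\kappa$.

## 3 Asymptotic Capacity

We first give a construction. The converse then proceeds by finding many input directions that the channel suppresses. If the code were too large, many users could read their bits along these directions simultaneously. Too many chambers of a hyperplane arrangement would then lie close to a single Gaussian vector.

### 3.1 Simplex signatures

Let $K_0=\lfloor m\rfloor$ users have the unit vertices of a regular simplex in $\mathbb R^{K_0-1}$ as signatures, with $F=S$ and $b=0$. The load is at least $\beta$. With $\bar x$ denoting the average input symbol,

$$
(S^{\mathsf T}Sx)_k=\frac{K_0}{K_0-1}\,(x_k-\bar x). \tag{2}
$$

Every word with $|\bar x|<1-\kappa$ is thus a codeword. By Chernoff's bound, the remaining words form a fraction at most $2e^{-K_0I}\le4e^{-mI}$. Hence

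$$
1-C^*(\beta,\kappa)=O(e^{-mI}/m) \tag{3}
$$

for large $m$. For bounded $m$, (3) follows from $C^*\ge0$, which is shown by two users sharing one signature.

For the converse, fix an arbitrary design. Until Section 3.7, $m$ is sufficiently large in terms of $\kappa$, and $K$ is sufficiently large in terms of $m$ and $\kappa$.

### 3.2 Suppressed directions

We construct a subspace $V$ and vectors $v_1,\dots,v_J\in V$, with $J\ge K/(2m^2)$, such that

$$
\|v_j\|_\infty=1,\qquad \sum_i\max\{\phi(v_{ji}),\lambda v_{ji}^2\}\le mI+O(1), \tag{4}
$$

$$
\Big\|\sum_jt_jv_j\Big\|^2\le2m\sum_jt_j^2\quad\text{for all real }t_j, \tag{5}
$$

$$
\|Sv\|\le\kappa\quad\text{whenever }v\in V\text{ and }\|v-v_j\|\le m^{-5}\text{ for some }j. \tag{6}
$$

The first step is the standard pivoted Cholesky procedure. Start with $V_0=\ker S$. For $j\le K/m^2$, let $\Pi$ be the orthogonal projector onto $V_{j-1}$, and let $i_j$ index its largest diagonal entry. Set

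$$
\eta_j=\Pi e_{i_j}/\Pi_{i_ji_j},\qquad V_j=V_{j-1}\cap e_{i_j}^\perp=V_{j-1}\cap\eta_j^\perp .
$$

The $\eta_j$ are orthogonal and the $i_j$ are distinct. Since $\Pi$ is positive semidefinite, $\|\eta_j\|_\infty=\eta_{ji_j}=1$. Its trace is at least $K/m-K/m^2$, so

$$
\|\eta_j\|^2=1/\Pi_{i_ji_j}\le m+2 .
$$

If $\kappa=0$, then $V=\ker S$ and $v_j=\eta_j$ satisfy (4)–(6).

If $\kappa>0$, let $V$ be spanned by the eigenvectors of $S^{\mathsf T}S$ with eigenvalue at most $m^6$, and let $\Pi_V$ be its projector. As $\operatorname{tr}S^{\mathsf T}S\le K$, the codimension of $V$ is at most $K/m^6$. Put $\delta=2/m^2$ and discard the indices with $\|e_{i_j}-\Pi_Ve_{i_j}\|>\delta$. There are at most $K/(4m^2)$ of them. For the others, set

$$
\kappa'=\kappa-1/m,\qquad \tilde v_j=(1-\kappa')\eta_j+\kappa'\Pi_Ve_{i_j},\qquad v_j=\tilde v_j/\|\tilde v_j\|_\infty .
$$

The denominator is at least $1-\delta$. The matrix with columns $v_j$ therefore has norm at most $\sqrt{m+2}/(1-\delta)$, which gives (5).

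Let $t=(1-\kappa'+\delta)/(1-\delta)$, so that $1-\kappa\le t\le1-\kappa+O(1/m)<1$. The entries of $v_j$ other than the $i_j$'th are bounded by $t$, and their squares sum to at most $t^2(m+2)$. The sum in (4) is thus at most $\log2+(m+2)\phi(t)=mI+O(1)$.

Finally, $\|S\Pi_Ve_i\|\le\|Se_i\|\le1$, so $\|Sv_j\|\le\kappa'/(1-\delta)\le\kappa-1/(2m)$. Since $S$ has norm at most $m^3$ on $V$, (6) follows.

### 3.3 Counting words in a half-space

We need the following estimate. If $v\in[-1,1]^d$, $d\ge1$, and $\ell$ is affine with $\ell(v)\ge0$, then

$$
U(\ell\ge0)\ge\frac{e^{-\Phi(v)}}{9d^2}. \tag{7}
$$

Comparisons of this kind appear in the study of random polytopes; see [8] for the cube and [9] for log-concave measures. We include a proof of the form needed here.

It suffices to treat $H=\{x:\langle h,x-v\rangle\ge0\}$ with all $h_i\ge0$. If $\langle h,v\rangle\le0$, then $U(H)\ge1/2$. If $\langle h,v\rangle=\sum_ih_i$, then $v=1$ on the support of $h$, and $U(H)\ge e^{-\Phi(v)}$. Otherwise, scale $h$ so that $\langle h,\tanh h\rangle=\langle h,v\rangle$. Replacing $v$ by $\tanh h$ preserves $H$ and, by convexity, does not increase $\Phi(v)$.

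Put $Y=\langle h,x-v\rangle$ and $\nu=\nu_v$, so that $d\nu/dU=e^{\Phi(v)+Y}$. Under $\nu$, the variable $Y$ is a sum of independent centered terms, with total variance $\sum_ih_i^2/\cosh^2h_i\le d$. By Jensen's inequality,

$$
\mathbb EY_+\ge\max_i\mathbb E\big(h_i(x_i-v_i)\big)_+\ge\tfrac12\max_ih_i(1-v_i)\ge\frac{\max Y}{2d}.
$$

Hence $\nu(H)\ge1/(2d)$.

If $\nu(H^c)\le1/(2d)$, then $\nu(H)\ge1/2$, and Cauchy–Schwarz gives $\mathbb EY_+=\mathbb EY_-\le1/\sqrt2$. By Jensen's inequality on $H$,

$$
e^{\Phi(v)}U(H)=\mathbb E[e^{-Y}\mathbf 1_H]\ge\tfrac12e^{-\sqrt2}\ge\tfrac19 .
$$

In the remaining case, write $x^i$ for $x$ with bit $i$ flipped. The Efron–Stein inequality [10] gives

$$
\frac1{4d}\le\nu(H)\nu(H^c)\le\sum_i\nu(x\notin H,\ x^i\in H).
$$

One of these events has probability at least $1/(4d^2)$. On it $d\nu/dU\le e^{\Phi(v)}$, and the flip maps it injectively into $H$. This proves (7).

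### 3.4 Decoupling the users

Fix $s\in(0,1)$ with $(1+s)/2<\lambda$. By Taylor expansion, there is $\theta\in(0,1/4]$, depending only on $\kappa$, such that

$$
\tfrac12\big[(1+u)^{1+s}+(1-u)^{1+s}\big]\le e^{s\lambda u^2}\qquad(|u|\le\theta). \tag{8}
$$

Set $\epsilon=m^{-6}$, $\tau=2m/\theta^2$ and $T_j=\{i:|v_{ji}|>\theta\}$. By (5), every orthogonal projector $\Pi$ satisfies

$$
\sum_j\|\Pi v_j\|^2\le2m\operatorname{rank}\Pi, \tag{9}
$$

and the matrix $(v_{ji}^2)$ has row and column sums at most $2m$. Thus $|T_j|\le\tau$, and each user belongs to at most $\tau$ of these sets. Greedy selection retains $J_1\ge J/\tau^2$ indices whose sets $T_j$ are disjoint.

Choose a uniformly random set $\mathcal A_0$ of $J_2=\lfloor\epsilon^2J_1/(24m\tau)\rfloor$ retained indices. For $j\in\mathcal A_0$, define

$$
W_j=\{y:\ y_i=(By)_i=0\ \text{ for all }i\in T_l,\ l\in\mathcal A_0\setminus\{j\}\}.
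$$

Let $\Pi_j$ project onto $W_j^\perp$, and let $\Pi_j'$ project onto the orthogonal complement of $V\cap W_j$ within $V$. Both have rank at most $2\tau J_2$ and depend only on $\mathcal A_0\setminus\{j\}$.

Take $j$ uniformly in $\mathcal A_0$. Given $\mathcal A_0\setminus\{j\}$, it is uniform on at least $J_1/2$ indices. By disjointness and (9),

$$
\mathbb E\Big[\sum_{i\in T_j}(\Pi_j)_{ii}+\|\Pi_j'v_j\|^2\Big]\le\frac{12m\tau J_2}{J_1}\le\frac{\epsilon^2}2 .
$$

We can therefore fix $\mathcal A_0$ so that the bracket is at most $\epsilon^2$ on a subset $\mathcal A$ with

$$
|\mathcal A|\ge J_2/2=\Omega(Km^{-18}). \tag{10}
$$

Let $L$ be the set of users outside $\bigcup_{j\in\mathcal A}T_j$, and let $u_j$ be the restriction of $v_j$ to $L$. The $u_j$ satisfy (5), and their entries are bounded by $\theta$.

For $j\in\mathcal A$, scale $v_j-\Pi_j'v_j$ to a vector $v\in V\cap W_j$ with $\|v\|_\infty=1$. Then $\|v-v_j\|=O(\sqrt m\,\epsilon)\le m^{-5}$. The maximum modulus is consequently attained at some $k_j\in T_j$. Negating $v_j$ if necessary, assume $v_{k_j}=1$. By (6),

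$$
(Bv)_{k_j}\le\|Sv\|-\kappa\le0. \tag{11}
$$

Let $\Pi_j^{\circ}$ be the $T_j\times T_j$ block of $\Pi_j$, whose norm is at most $\epsilon^2$. The linear map

$$
\mathcal E\zeta=(\mathrm{Id}-\Pi_j)(\mathrm{Id}-\Pi_j^{\circ})^{-1}\zeta
$$

extends $\zeta\in\mathbb R^{T_j}$ to a vector of $W_j$ whose part outside $T_j$ has norm at most $2\epsilon\|\zeta\|$. For $z\in\{\pm1\}^{T_j}$, put $\omega_{j,z}=v+\mathcal E(z-v|_{T_j})\in W_j$. Then

$$
\omega_{j,z}=z+u_j+d_{j,z},\qquad d_{j,z}\in\mathbb R^L,\quad\|d_{j,z}\|\le m^{-5}, \tag{12}
$$

$$
(B\omega_{j,z})_{k_l}=0\qquad(l\in\mathcal A\setminus\{j\}). \tag{13}
$$

Define the set of unfavorable patterns

$$
Z_j=\{z\in\{\pm1\}^{T_j}:\ z_{k_j}=1,\ (B\omega_{j,z})_{k_j}\le0\}. \tag{14}
$$

The last condition is affine in $z$, and by (11) it holds at the point $v|_{T_j}$. Applying (7) to the coordinates other than $k_j$ gives

$$
U(Z_j)\ge e^{-\Phi(v|_{T_j})}/(9\tau^2),
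$$

which is immediate if there are no such coordinates. Since $\phi$ is Hölder continuous with exponent $1/2$, replacing $v$ by $v_j$ changes the exponent by $O(1)$. With (4), this yields

$$
e^{\lambda\|u_j\|^2}/U(Z_j)\le m^3e^{mI}. \tag{15}
$$

### 3.5 Exciting many directions at once

Put

$$
M=m^3e^{mI}\epsilon^{-1/s},\qquad q=\epsilon^2/M,\qquad n=q|\mathcal A|,
$$

and suppose, toward a contradiction, that

$$
U(\mathcal C)\ge e^{-\epsilon n}. \tag{16}
$$

Fix signs $\xi\in\{\pm1\}^{\mathcal A}$, and define the following functions of $x$:

$$
a_{ji}=\xi_ju_{ji}x_i,\qquad \rho_j=\frac{\mathbf 1\{\xi_jx|_{T_j}\in Z_j\}}{U(Z_j)},\qquad f_j=\rho_j\prod_{i\in L}(1+a_{ji}),
$$

$$
\psi_j=\frac{f_j}{1+f_j/M},\qquad \Psi=\sum_{j\in\mathcal A}\psi_j .
$$

Here $f_j$ is the likelihood ratio for exciting direction $j$, and $\psi_j\le\min\{f_j,M\}$ is a truncation of it.

**The sum $\Psi$ is rarely small.** Under $U$, the $\rho_j$ are independent, have mean $1$, and lie in $[0,M]$. By Chernoff's bound, $\sum_j\rho_j\ge(1-\epsilon)|\mathcal A|$ except with probability $e^{-n/2}$. Condition on values of the bits outside $L$ for which this holds. The inequality $1/(1+t)\ge1-t^s$, together with (8) and (15), gives

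$$
\mathbb E\psi_j\ge\rho_j\Big(1-\big(\rho_je^{\lambda\|u_j\|^2}/M\big)^s\Big)\ge(1-\epsilon)\rho_j .
$$

Flipping a bit $i\in L$ changes $\psi_j$ by

$$
\frac{-2a_{ji}\psi_j}{1+a_{ji}+(1-a_{ji})f_j/M}=-\frac{2a_{ji}\psi_j}{1+f_j/M}+O(u_{ji}^2\psi_j).
$$

Sum over $j$. Apply (5) to the first term, and use the fact that the matrix $(u_{ji}^2)$ has norm at most $2m$ for the second. This gives

$$
\sum_{i\in L}\big(\Psi(x^i)-\Psi(x)\big)^2=O(m^2)\sum_j\psi_j^2=O(m^2M)\Psi(x).
$$

The squared one-bit increments of $\sqrt\Psi$ therefore sum to at most $\Gamma=O(m^2M)$ at every point.

A function on the uniform cube with this property has variance at most $\Gamma$, and falls $t$ below its mean with probability at most $e^{-t^2/\Gamma}$. These facts follow from the Poincaré and logarithmic Sobolev inequalities [10, Chs. 3 and 5]. In particular, the conditional mean of $\sqrt\Psi$ is at least $(1-2\epsilon)\sqrt{|\mathcal A|}$ for large $K$. Taking $t=\epsilon\sqrt{|\mathcal A|}$ and removing the conditioning,

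$$
U\big(\Psi<(1-6\epsilon)|\mathcal A|\big)\le2e^{-\Omega(n/m^2)} .
$$

This is negligible compared with (16), so

$$
U\big(\mathcal C\cap\{q\Psi\ge(1-6\epsilon)n\}\big)\ge e^{-2\epsilon n}. \tag{17}
$$

**The likelihood ratios nearly multiply.** Fix a smooth odd function $\chi$ with $|\chi|\le1/2$, equal to the identity on $[-1/4,1/4]$ and constant on $[1,\infty)$. The function

$$
g(t)=\log(1+\chi(t))-(t-\chi(t))^2
$$

has bounded second and third derivatives, and $g(a_{ji})=\log(1+a_{ji})$. For $\Lambda\subseteq\mathcal A$, put $w=\sum_{j\in\Lambda}\xi_ju_j$ and

$$
D_\Lambda(x)=\prod_{j\in\Lambda}\rho_j\prod_{i\in L}e^{g(x_iw_i)}
=e^{-\|w-\chi(w)\|^2}\prod_{j\in\Lambda}\rho_j\prod_{i\in L}\big(1+x_i\chi(w_i)\big).
$$

For a fixed $x$, include each $j$ in $\Lambda$ independently with probability $\pi_j=q\psi_j/(1+q\psi_j)\le\epsilon^2$. Jensen's inequality and $\psi_j\le f_j$ give

$$
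\sum_\Lambda q^{|\Lambda|}D_\Lambda(x)\ge\prod_j(1+q\psi_j)\,\exp\Big(\sum_{i\in L}\Delta_i\Big), \tag{18}
$$

where

$$
\Delta_i=\mathbb E\Big[g\Big(\sum_{j\in\Lambda}a_{ji}\Big)-\sum_{j\in\Lambda}g(a_{ji})\Big].
$$

To estimate $\Delta_i$, drop the index $i$ and write $\mu=\sum_j\pi_ja_j$ and $\sigma^2=\sum_j\pi_ja_j^2\le2m\epsilon^2$. Replace each inclusion probability by $t\pi_j$, with $0\le t\le1$. Let $Y=\sum_{j\in\Lambda}a_j$, and let $Y_j$ be this sum with index $j$ omitted. The resulting $\Delta(t)$ vanishes at $t=0$, and

$$
\Delta'(t)=\sum_j\pi_j\,\mathbb E\big[g(Y_j+a_j)-g(Y_j)-g(a_j)\big].
$$

The bounds on $g''$ and $g'''$ imply

$$
g(y+a)-g(y)-g(a)=a\big(g'(y)-g'(0)\big)+O(a^2|y|),
$$

$$
\mathbb Eg'(Y_j)=\mathbb Eg'(Y)+O(\epsilon^2|a_j|),\qquad \mathbb Eg'(Y)=g'(0)+O(|\mu|+\sigma^2).
$$

The last estimate uses a Taylor expansion about $\mathbb EY$. Also $\mathbb E|Y_j|\le|\mu|+\sigma+\epsilon^2$. Therefore

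$$
\Delta'(t)=O\big(\mu^2+\sigma^2(|\mu|+\sigma+\epsilon^2)\big)=O(\mu^2+\sqrt m\,\epsilon\,\sigma^2).
$$

By (5), $\sum_i\mu_i^2\le2m\epsilon^2q\Psi$ and $\sum_i\sigma_i^2\le2mq\Psi$. Hence $\sum_i\Delta_i=O(m^{-4})q\Psi$. As $\log(1+q\psi_j)\ge(1-\epsilon^2)q\psi_j$, inequality (18) becomes

$$
\sum_\Lambda q^{|\Lambda|}D_\Lambda(x)\ge\exp\big((1-O(m^{-4}))\,q\Psi(x)\big). \tag{19}
$$

**One set of directions works for many signs.** For $z=(z_j)\in\prod_{j\in\Lambda}Z_j$, define

$$
p(\Lambda,z,\xi)=e^{-\|w-\chi(w)\|^2}\;\nu_{\,\sum_{j\in\Lambda}\xi_jz_j+\chi(w)}(\mathcal C)\le1 .
$$

Its average over $z$ equals $\mathbb E_U[\mathbf 1_{\mathcal C}D_\Lambda]$. Combining (17) and (19), and averaging over $\xi$,

$$
\sum_\Lambda q^{|\Lambda|}\,\mathbb E_{z,\xi}\,p(\Lambda,z,\xi)\ge e^{(1-O(m^{-4}))n}.
$$

The weights $q^{|\Lambda|}$ sum to at most $e^n$. Those with $|\Lambda|<n/2$ sum to at most

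$$
2^{n/2}(1+q/2)^{|\mathcal A|}\le e^{0.85n}.
$$

Consequently, some $\Lambda$ of size $r\ge n/2$ and some $z$ satisfy $\mathbb E_\xi p\ge2e^{-r/m}$. Fix them. Since $p$ depends only on the signs indexed by $\Lambda$,

$$
\Xi\triangleq\{\xi\in\{\pm1\}^\Lambda:\ p\ge e^{-r/m}\}\quad\text{satisfies}\quad|\Xi|\ge2^re^{-r/m}. \tag{20}
$$

### 3.6 Counting chambers

Let $\mathbb H$ be the coordinate subspace of the users outside $\bigcup_{j\in\Lambda}T_j$. Its dimension is at least $K-\tau J_2\ge r$. For $\xi\in\Xi$, consider the codewords with $x|_{T_j}=\xi_jz_j$ for all $j\in\Lambda$, and let $\mathcal C_\xi$ be their restrictions to $\mathbb H$. Set

$$
d_\xi=\sum_{j\in\Lambda}\xi_jd_{j,z_j},\qquad P_\xi=\operatorname{conv}\mathcal C_\xi-w-d_\xi .
$$

By (12), $P_\xi$ is the convex hull of the corresponding points $x-\sum_l\xi_l\omega_{l,z_l}$.

Write $\ell_j(y)=(By)_{k_j}-b_{k_j}$. These codewords have $x_{k_j}=\xi_j$, so (1), (13) and (14) give

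$$
\xi_j\,\ell_j\Big(x-\sum_{l\in\Lambda}\xi_l\omega_{l,z_l}\Big)=\xi_j\ell_j(x)-(B\omega_{j,z_j})_{k_j}>0. \tag{21}
$$

Thus $P_\xi$ lies in the open chamber with sign pattern $\xi$ of the $r$ affine functions $\ell_j$ on $\mathbb H$. The $P_\xi$ are finitely many compact sets. We may therefore perturb the $\ell_j$ to make their gradients linearly independent while preserving these inclusions. Let $\Pi$ now project onto the $r$-dimensional span of the gradients.

Fix an absolute constant $\gamma>0$ so small that

$$
\sum_{i\le6\gamma r}\binom ri2^i\le2^{r/4}\quad\text{for all }r. \tag{22}
$$

Let $G$ be standard Gaussian in $\mathbb H$, and let $\bar G$ be obtained by clipping its entries at $\pm R$. Choose the absolute constant $R$ so that $\mathbb E(G_i-\bar G_i)^2\le\gamma^2$. The clipping errors are independent and centered, so

$$
\mathbb E\|\Pi(G-\bar G)\|^2\le\gamma^2r. \tag{23}
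$$

Talagrand's inequality [11, Theorem 4.1.1] implies that, for $X$ with any product law $\nu$ on a binary cube and any set $A$ of positive measure,

$$
\mathbb E\operatorname{dist}(X,\operatorname{conv}A)^2\le16\log\big(1/\nu(A)\big).
$$

Generate $X$ by rounding the entries of $\chi(w)+\bar G/(2R)$ to $\pm1$, independently and without bias. Then $X$ has law $\nu_{\chi(w)}$. By convexity, the same distance bound holds for the vector before rounding. Taking $A=\mathcal C_\xi$ and replacing $\chi(w)$ by $w$, we obtain

$$
\mathbb E\operatorname{dist}\Big(\frac{\bar G}{2R}-d_\xi,\ P_\xi\Big)^2\le32\log\frac1p\le\frac{32r}m. \tag{24}
$$

Next, Sudakov's inequality [10, Ch. 13] states that a bounded set $A$ can be covered by $\exp(O(\mathsf w^2/t^2))$ balls of radius $t$, where $\mathsf w=\mathbb E\sup_{a\in A}\langle G,a\rangle$. For the points $2R\Pi d_\xi$, (12) gives $\mathsf w\le2Rm^{-5}r$. They are therefore covered by at most $2^{r/4}$ balls of radius $\gamma\sqrt r$ in the range of $\Pi$.

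Consider one ball, with center $o$, and the patterns $\xi\in\Xi$ belonging to it. In the range of $\Pi$, define

$$
O_\xi=\Big\{y:\ \xi_j\ell_j\Big(\frac{y-o}{2R}\Big)\ge0\ \text{ for all }j\in\Lambda\Big\}\ \supseteq\ o+2R\Pi P_\xi .
$$

The vector $Y=\Pi G$ is standard Gaussian in dimension $r$. By (23), (24) and the triangle inequality,

$$
\mathbb E\operatorname{dist}(Y,O_\xi)^2\le9\gamma^2r .
$$

Let $Y_\xi$ be the point of $O_\xi$ nearest to $Y$, and let $\mathcal I_\xi$ be the set of constraints holding with equality there. The map $Y\mapsto Y_\xi$ is Lipschitz. Near almost every point, it is the orthogonal projection onto the flat defined by $\mathcal I_\xi$, so its divergence is $r-|\mathcal I_\xi|$. Gaussian integration by parts, as used in [12], gives

$$
\mathbb E|\mathcal I_\xi|=\mathbb E\langle Y,Y-Y_\xi\rangle\le3\gamma r .
$$

Each of these patterns thus has $|\mathcal I_\xi|\le6\gamma r$ with probability at least $1/2$.

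On the other hand, fix $Y$. The set $\mathcal I_\xi$ determines $Y_\xi$, which is the projection of $Y$ onto the corresponding flat. In turn, $Y_\xi$ determines every $\xi_j$ with $j\notin\mathcal I_\xi$. By (22), at most $2^{r/4}$ patterns have $|\mathcal I_\xi|\le6\gamma r$. This is an elementary case of the chamber count in [6, 7].

Averaging over $Y$ shows that each ball accounts for at most $2\cdot2^{r/4}$ patterns. Hence $|\Xi|\le2^{1+r/2}$, contradicting (20).

### 3.7 The capacity bounds

Assumption (16) is therefore false. By (10),

$$
-\log U(\mathcal C)>\epsilon n=\epsilon^3|\mathcal A|/M\ge Km^{-40-6/s}e^{-mI}.
$$

Taking copies of the system, as in Section 2, removes the requirement that $K$ be large. The derivation also required $m\ge m_0(\kappa)$. A system with $2\le m<m_0$ satisfies $K-N\ge K/m_0$, so it is covered by the bound for $m_0$, at the cost of a larger power of $m$. Together with (3), this establishes the main result.

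**Theorem.** *For each $0\le\kappa<1$ there is a constant $c=c(\kappa)$ with the following property. Let $1<\beta\le2$, $m=\beta/(\beta-1)$ and $I=(1-h_2(\kappa/2))\log2$. Every design with $K\ge\beta N$, signatures and filters of norm at most $1$, and arbitrary thresholds satisfies*

$$
|\mathcal C|\le2^K\exp\big(-Km^{-c}e^{-mI}\big). \tag{25}
$$

*Moreover,*

$$
m^{-c}\,2^{-(1-h_2(\kappa/2))m}\ \le\ 1-C^*(\beta,\kappa)\ \le\ \frac cm\,2^{-(1-h_2(\kappa/2))m}. \tag{26}
$$

*The right-hand bound is achieved with real unit-energy signatures, matched filters and zero thresholds.*

## 4 Results and Discussion

Orthogonal signatures give full rate for $\beta\le1$, and $C^*$ is nonincreasing in $\beta$. By (26), for $\kappa<1$ the optimized capacity equals one bit **if and only if $\beta\le1$**. The loss vanishes faster than any power of the overload:

$$
\lim_{\beta\downarrow1}\,(\beta-1)\log_2\big(1-C^*(\beta,\kappa)\big)=-\big(1-h_2(\kappa/2)\big). \tag{27}
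$$

Within the energy constraints of Section 2, mismatched filters, linear precoding and tuned thresholds cannot improve this exponent.

The linearity of the transmitter is essential. Without noise, an arbitrary transmitter facing filters in general position can produce $2\sum_{i<N}\binom{K-1}{i}$ decision patterns [4]. It therefore retains full rate up to $\beta=2$.

The limit (27) is unchanged if the chips must be binary, as in [2]. Deleting the all-ones row of a normalized Hadamard matrix of order $K_0$ gives binary simplex signatures. A Kronecker product with another Hadamard matrix gives orthogonal copies of them. Hadamard matrices exist in all orders $2^a12^b$, and consecutive numbers of this form have ratio tending to $1$. One may thus take $K_0=(1-o(1))m$ with $K_0\le m$.

For example, take $K_0=12$, at load $12/11$. By (2), $4094$ of the $4096$ words are codewords for $\kappa=0$, and $3938$ are codewords for $\kappa=0.5$. The rates are about $0.99994$ and $0.9953$ bit per user.

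### 4.1 Uncoded transmission

Fix $0\le\kappa<1$ and $0<\alpha<1$. Let $K^*(N)$ be the largest number of users for which some design on $N$ chips has $|\mathcal C|\ge\alpha2^K$. Then

$$
K^*(N)=N+\big(1-h_2(\kappa/2)+o(1)\big)\frac N{\log_2N}. \tag{28}
$$

For the converse, (25) with $m=2$ excludes $K\ge2N$ when $N$ is large. For $N<K<2N$, apply (25) with $m=K/(K-N)$. It gives $Km^{-c}e^{-mI}\le\log(1/\alpha)$, and hence $mI\ge(1-o(1))\log N$. Since $K-N=N/(m-1)$, the upper bound follows.

For achievability, use $\lfloor N/(K_0-1)\rfloor$ simplex groups of size $K_0=\lceil(\log N)/I\rceil$, with orthogonal users on the leftover chips. Each group contributes one excess user. By Section 3.1 and the union bound, the fraction of words outside the code is at most $2/(K_0-1)$, which tends to zero.

### 4.2 Gaussian noise

Suppose that each $n_k$ is centered Gaussian with variance $\sigma^2$, and let $Q$ be the standard Gaussian tail function. Require an error probability below $P_b$ for every user and every codeword. This is exactly condition (1) with $\kappa=\sigma Q^{-1}(P_b)$. The theorem therefore applies whenever $Q(1/\sigma)<P_b\le1/2$. It makes no claim about constraints on the average bit error rate.

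## 5 Conclusion

For every fixed noise bound below the signal amplitude, we determined up to a polynomial factor the rate lost by overloading a linear CDMA downlink with trivial receivers, at loads between $1$ and $2$. The loss is positive at every such load and exponentially small in $1/(\beta-1)$. Simplex groups with matched filters attain the optimal exponent.

The power of $m$ in the converse was not optimized. The exact prefactor in (26), and the exact optimized capacity at any fixed load above $1$, remain open.
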